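\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{When is the Cauchy Bound on a Matrix Function Sharp?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cauchy's formula bounds $\|f(A)\|$ by a contour integral of $|f(z)|\,\|(zI-A)^{-1}\|$. We prove a converse in which the loss is governed by the \emph{second} singular value of the resolvent. Let $\|A\|\le 1$, and let $\Gamma$ be a Jordan curve in $|z|\le 3$ that surrounds the spectrum and has length at most $P$, where $P\ge2$. Suppose that within distance $\delta$ of $\Gamma$ the second singular value of the resolvent, the logarithm of the first, and $|f'/f|$ are at most $P$. Then either another contour in this neighborhood lowers the bound by a fixed fraction, or the bound exceeds $\|f(A)\|$ by a factor of at most $P^C$. The fraction and the exponent depend only on $\delta$. Under these conditions, therefore, a best contour determines $\|f(A)\|$ from the pseudospectra to within a polynomial factor, even when the resolvent is exponentially large. With similar assumptions near a single point, we show that the pseudospectral abscissa bound on $\|e^{tA}\|$ is sharp in the same sense at a time given by the inner product of the leading singular vectors of the resolvent. Examples show that neither the dependence on the second singular value nor the separation from the eigenvalues can be dropped.
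\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a square matrix $A$ of order $n\ge2$, scaled so that $\|A\|\le1$, and its resolvent $R(z):=(zI-A)^{-1}$. We write $\sigma_1(z)\ge\sigma_2(z)\ge\cdots$ for the singular values of $R(z)$, and $u_1(z)$, $v_1(z)$ for unit vectors with $Rv_1=\sigma_1u_1$. By a \emph{contour} we mean the boundary $\Gamma$ of an open set $\Omega\subset\{|z|<3\}$ that contains the spectrum, where $\Gamma$ consists of finitely many disjoint piecewise smooth Jordan curves. If $f$ is analytic near $\overline\Omega$, then Cauchy's formula gives
\begin{equation}
\|f(A)\|\le M(\Gamma):=\frac1{2\pi}\int_\Gamma h(z)\,|dz|,\qquad h(z):=|f(z)|\,\sigma_1(z). \label{cauchy}
\end{equation}
This \emph{Cauchy bound} is the main route from the pseudospectra $\Lambda_\epsilon(A):=\{z:\sigma_1(z)>1/\epsilon\}$ to the behavior of $A$ \cite{TrefEmb}. We ask when it is close to the truth.

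In general it need not be, however the contour is chosen. Greenbaum and Trefethen \cite{GreenTref} showed that pseudospectra do not determine $\|f(A)\|$, and Ransford \cite{Rans07} showed that matrices with identical pseudospectra can have powers of arbitrarily different norms. Knowledge of \emph{all} the singular values of the resolvent determines $\|f(A)\|$ to within a factor $\sqrt n$ \cite{FBRans}, but this says nothing about (\ref{cauchy}). The Kreiss matrix theorem and its relatives \cite{TrefEmb} give lower bounds for a supremum over many functions, and those of Davies \cite{Davies} concern the log-concave envelope of $\|e^{tA}\|$. Here we want a lower bound for one prescribed $f$.

Greenbaum and Wellen \cite{GreenWell} found that more refined estimates often fail to improve on the Cauchy integral; see also \cite[Section 4.5]{CrouGreen}. Greenbaum, Kyanfar and Salemi \cite{GKS} studied the reason. For many highly nonnormal matrices, $\sigma_1$ is huge and $\sigma_2$ is moderate throughout large regions, so that $R(z)$ is close to a rank one matrix. They asked what this implies about the sharpness of bounds on $\|f(A)\|$. We give an answer for the bound (\ref{cauchy}).

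Our assumption on an open set $U$ is that it contains no eigenvalue of $A$, that $f$ is analytic and nonzero there, and that
\begin{equation}
\sigma_2(z)\le P,\qquad \log\sigma_1(z)\le P,\qquad |f'(z)/f(z)|\le P\qquad (z\in U). \label{hyp}
\end{equation}
A reference to (\ref{hyp}) includes all of these conditions.

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1]$ there are numbers $C>0$ and $\theta\in(0,1)$, depending only on $\delta$, with the following property. Let $\|A\|\le1$ and $P\ge2$. Let $\Gamma$ be a contour consisting of one Jordan curve of length at most $P$, and let $U:=\{z:\dist(z,\Gamma)<\delta\}$. Suppose that $f$ is analytic in $U$ and inside $\Gamma$, and that (\ref{hyp}) holds on $U$. Then at least one of the following is true:
\begin{enumerate}
\item There is a contour $\tilde\Gamma\subset U$ with $M(\tilde\Gamma)\le(1-\theta)M(\Gamma)$.
\item $P^{-C}M(\Gamma)\le\|f(A)\|\le M(\Gamma)$.
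\end{enumerate}
In particular, item 2 holds if $\Gamma$ minimizes the Cauchy bound among contours in $U$.
\end{theorem}

Only the logarithm of the resolvent norm enters $P$. If $\Gamma$ stays at distance $2\delta$ from the eigenvalues, then $\sigma_1\le 5^{n-1}/|\det(zI-A)|\le(5/\delta)^n$ on $U$. So for $f(z)=z^k$ or $e^{tz}$ the loss is polynomial in $n$, in $\sup_U\sigma_2$, and in $k$ or $t$. The theorem makes no assumption about the number or nondegeneracy of the saddle points of $h$, and $\sigma_1$ need not be simple.

Section \ref{sec:examples} lists matrices for which $\sigma_2$ is small and gives two examples that mark the limits of Theorem \ref{thm:main}. In Sections \ref{sec:local} and \ref{sec:max} we split $f(z)R(z)$ into two analytic parts and show that the \emph{smaller} of their norms obeys a maximum principle, up to a power of $P$. This is the main step, and Section \ref{sec:contour} derives Theorem \ref{thm:main} from it.

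Section \ref{sec:pseudo} turns to pseudospectra and the matrix exponential. There the quantity $|u_1^Hv_1|$ studied in \cite{GKS} determines a time at which the standard bound on $\|e^{tA}\|$ is sharp. In Section \ref{sec:diff} we show that the loss is close to $1$ when a best contour carries most of its weight on one short arc where the resolvent is nearly rank one. Section \ref{sec:open} discusses applications and open problems.

All norms are 2-norms, $^H$ is the conjugate transpose, and $\D(z,r)$ is an open disk. The letter $c$ denotes an absolute constant that may increase from line to line. We use standard facts about subharmonic functions from \cite{RansBook} and about Hardy spaces from \cite{Duren}.

\section{Examples}\label{sec:examples}
Let $D(\xi)$ be the $(n-1)$ by $n$ matrix with $-\xi$ on the diagonal and $1$ on the superdiagonal. The eigenvalues of $DD^H$ are $1+|\xi|^2-2|\xi|\cos(j\pi/n)$, $1\le j<n$, so the singular values of $D(\xi)$ are at least $\sin(\pi/n)\ge2/n$. For a Jordan block or a companion matrix, the first $n-1$ rows of $A-zI$ have this form. Before scaling, these matrices therefore have $\sigma_2(z)\le n/2$ for \emph{every} $z$ outside the spectrum.

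For a tridiagonal Toeplitz matrix, let $b\ne0$ be the larger off-diagonal entry and transpose so that it lies above the diagonal. Factoring the symbol, we can write the first $n-1$ rows of $A-zI$ as $bD(\xi_2)(I-\xi_1J^T)$, where $J$ is the nilpotent Jordan block and $|\xi_1|\le1$. Hence $\sigma_2(z)\le n^2/(2|b|)$. For general banded Toeplitz matrices, the splitting theorem \cite[Theorem 9.4]{BottGrud} bounds $\sigma_2$ for all large $n$ near any point about which the symbol has winding number $\pm1$, as noted in \cite{GKS}.

\medskip\noindent
{\bf A power of $\sigma_2$ is necessary.}
Take three directed paths. The first two have $m\ge2$ vertices and edge weights $1$, and the third has $3m$ vertices and edge weights $1/4$. Join the last vertex of the first path to the first vertex of each of the others by an edge of weight $1/4$. Let $A_{ij}$ be the weight of the edge from $j$ to $i$, and let $f(z)=z^{3m}$. Then $\|A\|=1$ and $\|f(A)\|=4^{-2m-1}$.

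The entries of $R$ that link the root to the two leaves give
\begin{equation}
|z|\,h(z)\ge\max\{|z|^{m+1}/4,\ 4^{-3m}|z|^{1-m}\}\ge 8^{-m}/32 . \label{tree}
\end{equation}
A diagonal unitary similarity shows that $h$ depends only on $|z|$. Every contour winds once about the origin, so the best circle is the best contour, and its Cauchy bound is at least $2^{m-3}\|f(A)\|$.

Deleting the two joining edges changes $A$ by a rank one matrix $K$, and $R=R_0+R_0KR_0$, where $R_0$ is the resolvent after deletion. We have $\|R_0\|=O(8^m)$ when $|z|=1/8+O(1/m)$. Together with (\ref{tree}), this shows that the best circle has such a radius, and that on it $\sigma_2=O(8^m)$ and $\sigma_2/\sigma_1=O(8^{-m})$. All but two singular values of $A$ are at least $1/4$, so $\sigma_3\le(1/4-|z|)^{-1}$ nearby. Thus the loss can be a power of $\sup_U\sigma_2$, and the bound on $\sigma_2$ in (\ref{hyp}) cannot be replaced by a bound on $\sigma_3$. A tiny ratio $\sigma_2/\sigma_1$ along $\Gamma$ is not enough either.

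\medskip\noindent
{\bf The distance from the eigenvalues is necessary.}
Let $n$ be even, let $A$ be the companion matrix of $z^n-2^{-n}$, and let $f(z)=z^{3n/2}$. Then $\|A\|=1$, $\sigma_2\le n/2$ and $\|f(A)\|=2^{-n}$. One entry of $R(z)$ is $(z^n-2^{-n})^{-1}$, so
\[
h(z)\ge \frac{2^{-n/2-1}}{n|z-1/2|}\qquad\mbox{for }\re z\ge1/2 .
\]
Every contour meets every ray from $1/2$ in this half-plane, and hence $M(\Gamma)\ge2^{-n/2}/(4n)$. The loss is exponential for all contours, including the best ones.

\section{Local Analysis of the Resolvent}\label{sec:local}
Write $fR=G_++G_-$, where
\[
G_+(z):=f(A)R(z),\qquad G_-(z):=(f(z)I-f(A))R(z),
\]
and put $N(z):=\min\{\|G_+(z)\|,\|G_-(z)\|\}$. The function $G_+$ is analytic off the spectrum, and $\|G_+(z)\|\le\|f(A)\|$ for $|z|\ge2$. The singularities of $G_-$ at the eigenvalues are removable. By the triangle inequality,
\begin{equation}
\|G_\pm\|\le h+N,\qquad \|G_+\|+\|G_-\|\le h+2N. \label{triangle}
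\end{equation}

In this section and the next, (\ref{hyp}) holds on an open set $U\subset\D(0,4)$, with $P\ge1000$. We put $r:=P^{-3}$ and let $U_0$ be the set of points of $U$ at distance greater than $1/P$ from $\partial U$. The following lemma uses a Schur complement reduction of the kind surveyed in \cite{SjZw}. Its third item says that $f(A)$ acts on the large part of the resolvent as a scalar.

\begin{lemma}\label{lem:local}
Let $\zeta\in U_0$, $u:=u_1(\zeta)$, $v:=v_1(\zeta)$ and $g(z):=u^HR(z)v$. Then on $\D(\zeta,r)$:
\begin{enumerate}
\item $g\ne0$ and $|g'/g|\le20P^2$.
\item $h(\zeta)/3\le h\le3h(\zeta)$.
\item The analytic function $\psi_\zeta:=u^HG_+v/(fg)$ satisfies
\[
\|G_+-\psi_\zeta fR\|=\|G_--(1-\psi_\zeta)fR\|\le5P\|f(A)\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R(\zeta)=\sigma_1(\zeta)uv^H+E$, so that $\|E\|=\sigma_2(\zeta)\le P$, $Ev=0$ and $u^HE=0$. For $z=\zeta+w$ with $|w|<1/(4P)$, let $Y:=(I+wE)^{-1}$, $a:=Yu$ and $b^H:=v^HY$. Then $\|Y\|\le4/3$ and $u^Ha=b^Hv=1$. The Sherman--Morrison formula applied to $R(z)=R(\zeta)(I+wR(\zeta))^{-1}$ gives
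\begin{equation}
R(z)=EY+\frac{ab^H}{d},\qquad d:=\frac1{\sigma_1(\zeta)}+w\,v^HYu , \label{SM}
\end{equation}
where $d\ne0$ because $z$ is not an eigenvalue. Since $u^HEY=0$, we have $g=1/d$.

Now $1/\sigma_1(\zeta)\le\|\zeta I-A\|\le5$, so $|d|<6$. Thus $\log(6|g|)$ is harmonic with values in $(0,P+2)$. The gradient of a positive harmonic function is at most twice its value divided by the distance to the boundary. This gives item 1.

On $\D(\zeta,r)$ we have $\|Y\|\le1.01$, and $|f|$ and $|g|$ are within a factor $1.03$ of their values at $\zeta$. Item 2 follows from $|g(z)|\le\sigma_1(z)\le1.01\sigma_2(\zeta)+1.03|g(z)|$ and $g(\zeta)=\sigma_1(\zeta)$.

Let $B:=f(A)$. Since $Rv=ga$, the number $\mu:=f\psi_\zeta$ equals $u^HBa$. By (\ref{SM}), the identity $BRv=RBv$ reads $gBa=g(b^HBv)a+EYBv$. Multiplying by $u^H$ gives $b^HBv=\mu$, and so $g(B-\mu I)a=EYBv$. Therefore
\[
G_+-\psi_\zeta fR=(B-\mu I)R=EYBv\,b^H+(B-\mu I)EY .
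\]
As $|\mu|\le1.01\|B\|$, this has norm at most $5P\|B\|$.
\end{proof}

\section{A Maximum Principle}\label{sec:max}
By Lemma \ref{lem:local}, $N$ is close to $h\,m(\psi_\zeta)$, where $m(w):=\min\{|w|,|1-w|\}$. The logarithm of $m(\psi)$ is not subharmonic, but this can be repaired by adding the derivative of $\psi$. Define
\[
q(w):=\frac{|w|\,|1-w|}{\sqrt{|w|^2+|1-w|^2}},\qquad [\psi]:=\sqrt{q(\psi)^2+|\psi'|^2}.
\]
Then $m/\sqrt2\le q\le m$. The partial derivatives of $xy/\sqrt{x^2+y^2}$ for $x,y>0$ are positive with sum at most $1$, so $q$ has Lipschitz constant $1$.

\begin{lemma}\label{lem:scalar}
Let $\psi$ be analytic in $\D(z_0,\rho)$, $\rho\le1$. Then:
\begin{enumerate}
\item $\log[\psi](z)+|z|^2/4$ is subharmonic or identically $-\infty$.
\item $[\psi](z_0)\le c\mu/\rho$, where $\mu$ is the area mean of $m(\psi)$ over the disk.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1 we may assume that $\psi$ is not constant. It is enough to work off the discrete set where $\psi(1-\psi)\psi'=0$. Put $T:=|\psi|^2+|1-\psi|^2\ge1/2$. Then
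\[
\Delta\log q(\psi)^2=-\Delta\log T=-4|\psi'|^2/T^2 ,
\]
and $q(\psi)^2\le T/4$. Hence $q(\psi)^2\Delta\log q(\psi)^2\ge-2|\psi'|^2$. For positive smooth functions, convexity gives $(x+y)\Delta\log(x+y)\ge x\Delta\log x+y\Delta\log y$. Taking $x=q(\psi)^2$ and $y=|\psi'|^2$, we find $\Delta\log[\psi]^2\ge-2$, as required.

For item 2, rescale to the unit disk. The mean of $|\psi|$ is at most $1+\mu$, so $|\psi|\le4(1+\mu)$ on $\D(0,1/2)$. If $\mu\ge1/400$, Cauchy's estimate finishes the proof. Otherwise $|\psi(1-\psi)|\le6m(\psi)$ on $\D(0,1/2)$. The mean value inequality then gives $m(\psi)\le2|\psi(1-\psi)|\le192\mu<1/2$ on $\D(0,1/4)$. By connectedness, one of $|\psi|$ and $|1-\psi|$ is at most $192\mu$ on all of that disk, and Cauchy's estimate applies again.
\end{proof}

\begin{theorem}\label{thm:max}
Let $F>0$ and $\|f(A)\|\le F$. There is a positive continuous function $W$ on $U_0$ such that $\log W$ is subharmonic and
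\begin{equation}
N(z)\le W(z)\le P^c\,\bigl(F+\overline N(z)\bigr), \label{Wbounds}
\end{equation}
where $\overline N(z)$ is the area mean of $N$ over $\D(z,r/2)$.
\end{theorem}
\begin{proof}
For $\zeta\in U_0$ and $z\in\D(\zeta,r)$, let
\[
W_\zeta(z):=e^{|z|^2/4}\,h(z)\,[\psi_\zeta](z)+P^{13}F .
\]
The function $\log h$ is subharmonic, since $h$ is the norm of an analytic matrix function. Sums and products of functions with subharmonic logarithm have the same property, so $\log W_\zeta$ is subharmonic by Lemma \ref{lem:scalar}.

Let $|z-\zeta|\le r/2$. On $\D(z,r/2)$, Lemma \ref{lem:local} gives $h\ge h(z)/9$ and $|N-h\,m(\psi_\zeta)|\le5PF$. With item 2 of Lemma \ref{lem:scalar}, this yields
\begin{equation}
N(z)/\sqrt2\le W_\zeta(z)\le P^c\bigl(F+\overline N(z)\bigr). \label{Wlocal}
\end{equation}
Suppose also that $\zeta'\in U_0$ and $|z-\zeta'|\le r/2$. Then $|\psi_\zeta-\psi_{\zeta'}|\,h\le10PF$ on $\D(z,r/2)$. Cauchy's estimate gives $|\psi_\zeta'(z)-\psi_{\zeta'}'(z)|\,h(z)\le180P^4F$. Since $q$ is Lipschitz, $|W_\zeta(z)-W_{\zeta'}(z)|\le P^6F$, and so
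\begin{equation}
|\log W_\zeta(z)-\log W_{\zeta'}(z)|\le P^{-7}=r^2/P . \label{overlap}
\end{equation}

We glue these functions by taking maxima, a device due to Richberg \cite{Richberg}. Choose a finite set $Z\subset U_0$ such that every point of $U_0$ is within $r/4$ of $Z$, and put
\[
s(z):=\max\bigl\{\log W_\zeta(z)+|z|^2-|z-\zeta|^2:\ \zeta\in Z,\ |z-\zeta|\le r/2\bigr\}.
\]
Each term is subharmonic because $|z|^2-|z-\zeta|^2$ is affine. By (\ref{overlap}), a term with $|z-\zeta|\ge r/3$ is smaller than any term with $|z-\zeta|\le r/4$. So near each point, $s$ is the maximum of a fixed finite family of continuous subharmonic functions. By (\ref{Wlocal}), $W:=2e^s$ satisfies (\ref{Wbounds}).
\end{proof}

We now bring in a contour $\Gamma=\partial\Omega$, with $f$ analytic on a neighborhood of $\overline\Omega$ that includes $U$. Cauchy's formula gives
\begin{equation}
\frac1{2\pi i}\int_\Gamma\frac{f(z)R(z)}{y-z}\,dz=
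\begin{cases}G_+(y),&y\notin\overline\Omega,\\ -G_-(y),&y\in\Omega.\end{cases} \label{transform}
\end{equation}
In particular, $\|G_+(y)\|$ outside $\Gamma$ and $\|G_-(y)\|$ inside $\Gamma$ are at most $M(\Gamma)/\dist(y,\Gamma)$.

\begin{corollary}\label{cor:small}
Suppose that $M(\Gamma)\le M$ and $\|f(A)\|\le\eta M$, where $M>0$ and $0<\eta\le1$. Let $W$ be given by Theorem \ref{thm:max} with $F=\eta M$. Suppose that $\Omega$ lies on one side of a line through $z_0\in\Gamma$, and let $x$ be the signed distance from this line, negative on $\Omega$. Suppose also that $\D(z_0,\delta)\subset U$, where $1000/P\le\delta\le1$. Then:
\begin{enumerate}
\item $\|G_+\|\le(2M/x)\,\eta^{x/10}$ for $0<x\le1$.
\item $W\le P^cM$ on $U_0$, and $W\le P^cM\eta^{\delta/c}$ on $\D(z_0,\delta/4)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $x_0\in(0,1]$. On the line $x=x_0/2$ we have $\|G_+\|\le2M/x_0$. On the line $x=5$ we have $|z|\ge2$, so $\|G_+\|\le\eta M$. Item 1 follows from the three lines theorem.

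The mean of $1/|y-z|$ over $y$ in a disk of radius $r/2$ is at most $4/r$. So (\ref{transform}) gives $\overline N\le4M/r$, and $W\le P^cM$ on $U_0$. Let $z_1$ be the point with $x=\delta/8$ on the normal through $z_0$. By item 1 and (\ref{Wbounds}), $W\le P^cM\eta^{\delta/160}$ on $\D(z_1,\delta/32)$. Now apply the three circles theorem to $\log W$, with center $z_1$ and radii $\delta/32$, $3\delta/8$ and $3\delta/4$.
\end{proof}

\section{Analysis for a General Contour}\label{sec:contour}
The integral of the norm of an analytic function over a closed curve can be lowered by moving the curve inward. We need a version of this in which the curve moves only a short distance, although it may break into pieces. The pseudohyperbolic distance in the unit disk $\D$ is $|\xi-a|/|1-\bar a\xi|$.

\begin{lemma}\label{lem:shrink}
For each integer $p\ge1$ there is a number $\theta_p\in(0,1)$ with the following property. Let $X\subset\D$ be covered by $p$ closed disks of pseudohyperbolic radius $1/2$. Then there is a finite union $Y\supset X$ of open disks, with disjoint closures in $\D$, such that every matrix-valued $\Phi$ in the Hardy space $H^1$ satisfies
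\begin{equation}
\int_{\partial Y}\|\Phi\|\,|d\xi|\le(1-\theta_p)\int_{\partial\D}\|\Phi\|\,|d\xi| . \label{shrink}
\end{equation}
\end{lemma}
\begin{proof}
For a single disk of pseudohyperbolic radius $\kappa$, (\ref{shrink}) holds with the factor $\kappa$. To see this, move its center to $0$ by a M\"obius map, transforming $\Phi\,d\xi$ as a differential, and use the fact that integral means increase with the radius.

Next consider at most $p$ disks $Y_j$ of radius $\kappa$, with centers $a_j$. We claim that there is a number $L(\kappa,p)$ such that, if the hyperbolic distances between the centers are at least $L(\kappa,p)$, then the closures are disjoint and (\ref{shrink}) holds for the union with the factor $\sqrt\kappa$.

Let $k_j$ be the Poisson kernel of $a_j$, and let $O_j$ be the outer function with $|O_j|=k_j/\sum_ik_i$ on $\partial\D$. The function $-\log|O_j|$ is harmonic and nonnegative. Since $\log(1+x)\le\sqrt x$,
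\[
-\log|O_j(a_j)|\le\sum_{i\ne j}\frac1{2\pi}\int_{\partial\D}\sqrt{k_ik_j}\,|d\xi| .
\]
Each integral depends only on the hyperbolic distance between $a_i$ and $a_j$, and it tends to $0$ as this distance grows. By Harnack's inequality, $|O_j|\ge\sqrt\kappa$ on $\partial Y_j$ once $L(\kappa,p)$ is large enough. The single disk case applied to $O_j\Phi$ then gives
\[
\int_{\partial Y_j}\|\Phi\|\,|d\xi|\le\sqrt\kappa\int_{\partial\D}|O_j|\,\|\Phi\|\,|d\xi| .
\]
Summing over $j$ proves the claim.

Start with the $p$ given centers and $\kappa=2/3$. If two centers are closer than $L(\kappa,p)$, discard one of them and increase the common hyperbolic radius by $L(\kappa,p)$. The disks still cover $X$. After at most $p-1$ such steps the claim applies, with a value of $\kappa<1$ taken from a finite list that depends only on $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $P$ by a power that depends only on $\delta$, we may assume that $P\ge1000/\delta$. Let $\Omega$ be the interior of $\Gamma$ and $M:=M(\Gamma)$. Suppose that $\|f(A)\|\le\eta M$, where $\eta=P^{-C}$. We construct $\tilde\Gamma$ when $C$ is large enough.

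\emph{Step 1: $N$ is small near all of $\Gamma$.}
Apply Corollary \ref{cor:small} at a point $z_0\in\Gamma$ of largest modulus. Suppose that $W\le P^cM\eta^a$ on $\D(z,\delta/4)$ for some $z\in\Gamma$. The three circles theorem with outer radius $3\delta/4$ gives $W\le P^cM\eta^{a/3}$ on $\D(z,\delta/2)$, with the same $c$. Since $\Gamma$ is connected and lies in $|z|\le3$, each of its points is reached from $z_0$ by at most $c/\delta^2$ steps of length at most $\delta/4$ between points of $\Gamma$. So there is a number $\omega\in(0,1]$, depending only on $\delta$, such that
\begin{equation}
N(z)\le\tau:=P^cM\eta^\omega\qquad\mbox{when }\dist(z,\Gamma)<\delta/2 . \label{Nsmall}
\end{equation}
Note that $\|f(A)\|\le\tau$.

\emph{Step 2: move inward for $G_-$ and outward for $G_+$.}
Let $V:=\{z:\dist(z,\Gamma)<\delta/4\}$. Let $X_-$ and $X_+$ be the parts of the complement of $V$ in the Riemann sphere that lie inside and outside $\Gamma$. The spectrum lies in $X_-$. Let $\phi_-$ and $\phi_+$ map $\D$ conformally onto the inside and outside of $\Gamma$, with $\phi_+(0)=\infty$.

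The sets $X_-$ and $X_+\cap\{|z|\le6\}$ are covered by at most $c/\delta^2$ disks of radius $\delta/8$ centered in these sets. The concentric disks of radius $\delta/4$ do not meet $\Gamma$. The rest of $X_+$ lies in $\{|z|\ge6\}$, and $\{|z|>3\}$ does not meet $\Gamma$. By the Schwarz lemma, Lemma \ref{lem:shrink} applies to $\phi_\pm^{-1}(X_\pm)$ with $p$ depending only on $\delta$. Put $\theta:=\theta_p/2$. Mapping back, we get open sets $Y_\pm\supset X_\pm$ on the two sides of $\Gamma$, with smooth boundaries $\Gamma_\pm\subset V$.

Fix an eigenvalue $\lambda$ and let $G_0(z):=G_+(z)-f(A)/(z-\lambda)$, which is $O(z^{-2})$ at infinity. Since $\Gamma$ is rectifiable, the functions
\[
(G_-\circ\phi_-)\phi_-',\qquad \phi_-',\qquad (G_0\circ\phi_+)\phi_+',\qquad \phi_+'/(\phi_+-\lambda)^2
\]
belong to $H^1$. Apply (\ref{shrink}) to each. The second and fourth show that $\Gamma_-$ and $\Gamma_+$ have length at most $25P/\delta^2$. On $V$ we have $\|G_+-G_0\|\le2\tau/\delta$, and on $\Gamma$ we have $\|G_+\|+\|G_-\|\le h+2\tau$ by (\ref{triangle}). The first and third therefore give
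\begin{equation}
\int_{\Gamma_-}(\|G_-\|+3\tau)\,|dz|+\int_{\Gamma_+}(\|G_+\|+\tau)\,|dz|\le2\pi(1-2\theta)M+P^c\tau . \label{twocurves}
\end{equation}

\emph{Step 3: join the two curves.}
Let $\chi_-$ and $\chi_+$ be mollifications of the indicator functions of $Y_-$ and of the complement of $Y_+$. If the mollifier is narrow enough, both equal $1$ near $X_-$ and $0$ near $X_+$, and $\chi_-$ has compact support in $\Omega$. For continuous $w$, the area integral of $w|\nabla\chi_\pm|$ tends to $\int_{\Gamma_\pm}w\,|dz|$ as the mollifier narrows. On $V$ define
\[
\beta:=\min\bigl\{1,\max\{0,\|G_+\|/\tau-2\}\bigr\},\qquad \chi:=(1-\beta)\chi_-+\beta\chi_+ ,
\]
and set $\chi=1$ on $X_-$ and $\chi=0$ on $X_+$. Then $\chi$ is Lipschitz. It has compact support in $\D(0,3)$, because $\beta=0$ for $|z|\ge2$.

Where $\beta<1$ we have $\|G_+\|<3\tau$, so $h\le\|G_-\|+3\tau$. Where $\beta>0$ we have $\|G_+\|>2\tau$, so (\ref{Nsmall}) forces $\|G_-\|\le\tau$ and $h\le\|G_+\|+\tau$. At a point $z$ with $0<\beta<1$, both statements apply and $h(z)\le4\tau$. Then (\ref{triangle}) and Lemma \ref{lem:local} give $\|G_+\|\le13\tau$ on $\D(z,r)$, and Cauchy's estimate gives $|\nabla\beta(z)|\le13/r$. Thus, almost everywhere in $V$,
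\[
h|\nabla\chi|\le(\|G_-\|+3\tau)|\nabla\chi_-|+(\|G_+\|+\tau)|\nabla\chi_+|+52\tau/r .
\]
By (\ref{twocurves}), for a narrow enough mollifier,
\[
\iint h|\nabla\chi|\le2\pi(1-2\theta)M+P^cM\eta^\omega .
\]
Choose $C$, depending only on $\delta$, so that $P^c\eta^\omega<2\pi\theta$. The integral is then less than $2\pi(1-\theta)M$, and this remains true after a slight smoothing of $\chi$. By the coarea formula and Sard's theorem, there is a regular value $t\in(0,1)$ with $\int_{\{\chi=t\}}h\,|dz|<2\pi(1-\theta)M$. The set $\{\chi>t\}$ contains the spectrum, and its boundary is the required contour $\tilde\Gamma\subset V$.
\end{proof}

Step 1 also gives a lower bound that can be read from a plot of $h$, with no optimization. It applies when $\Gamma$ crosses a ridge of $h$ that rises on both sides.

\begin{corollary}\label{cor:ridge}
With the assumptions of Theorem \ref{thm:main}, suppose that a path within distance less than $\delta/2$ of $\Gamma$ joins a point inside $\Gamma$ to a point outside. Suppose that $h(z)\dist(z,\Gamma)>2M(\Gamma)$ at both ends, and that $h\ge\kappa M(\Gamma)$ along the path, where $0<\kappa\le1$. Then $\|f(A)\|\ge(\kappa/P)^CM(\Gamma)$, with $C$ depending only on $\delta$.
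\end{corollary}
\begin{proof}
By (\ref{transform}), $\|G_-\|<h/2<\|G_+\|$ at the inner end, and the reverse holds at the outer end. At some point of the path the two norms are equal, and there $h\le2N$. Now use (\ref{Nsmall}), which holds for every $\eta\in(0,1]$ with $\|f(A)\|\le\eta M(\Gamma)$.
\end{proof}

\section{Relation to Pseudospectra}\label{sec:pseudo}
The Cauchy bound depends on $A$ only through its pseudospectra. So Theorem \ref{thm:main} gives a conditional positive answer to the question of \cite{GreenTref}.

\begin{corollary}\label{cor:pseudo}
Let $A$, $f$ and $\Gamma$ satisfy the assumptions of Theorem \ref{thm:main}, and suppose that item 1 of that theorem fails. Then $\|f(B)\|\le P^C\|f(A)\|$ for every matrix $B$, of any order, with the same pseudospectra as $A$. If $B$ also satisfies $\|B\|\le1$ and (\ref{hyp}) on $U$, then
\[
P^{-C}\le\|f(B)\|/\|f(A)\|\le P^C .
\]
\end{corollary}
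\begin{proof}
We have $\|f(B)\|\le M(\Gamma)\le P^C\|f(A)\|$. For the second statement, exchange $A$ and $B$.
\end{proof}

For the exponential we can do without the optimality assumption, use (\ref{hyp}) near one point only, and obtain an explicit dependence on $\delta$. Let $0<\epsilon\le1$, and let $\alpha_\epsilon:=\sup\{\re z:z\in\Lambda_\epsilon(A)\}$ be the pseudospectral abscissa. Take $\Omega=\{|z|<3,\ \re z<\alpha_\epsilon\}$ in (\ref{cauchy}). Its boundary has length at most $6\pi$, so
\begin{equation}
\|e^{tA}\|\le3\,e^{t\alpha_\epsilon}/\epsilon\qquad(t\ge0). \label{expupper}
\end{equation}

\begin{theorem}\label{thm:exp}
Let $\|A\|\le1$ and $0<\epsilon\le1$, and let $z_0$ be a rightmost point of the closure of $\Lambda_\epsilon(A)$. Let $0<\delta\le1$ and $P\ge2/\delta$. Suppose that $\D(z_0,\delta)$ contains no eigenvalue, and that $\sigma_2\le P$ and $\log\sigma_1\le P$ on this disk. Then at the time
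\[
t:=|u_1(z_0)^Hv_1(z_0)|/\epsilon
\]
we have, with an absolute constant $c$,
\[
P^{-c/\delta}\,\frac{e^{t\alpha_\epsilon}}{\epsilon}\le\|e^{tA}\|\le3\,\frac{e^{t\alpha_\epsilon}}{\epsilon}.
\]
\end{theorem}
\begin{proof}
Replace $P$ by $P^{10}$, so that $P\ge1000/\delta$. Put $x:=\re z-\alpha_\epsilon$ and $g(z):=u_1(z_0)^HR(z)v_1(z_0)$. Since $R'=-R^2$, we have $|g'(z_0)/g(z_0)|=t$. Also $|g|\le\sigma_1\le1/\epsilon$ for $x\ge0$, with equality at $z_0$. This forces $g'(z_0)/g(z_0)=-t$. Lemma \ref{lem:local}, applied to the constant function $1$, gives $t\le20P^2$. After replacing $P$ by $20P^2$, the function $f(z):=e^{tz}$ satisfies (\ref{hyp}) on $U=\D(z_0,\delta)$.

Let $h_0:=h(z_0)=e^{t\alpha_\epsilon}/\epsilon$. Since $(fg)'(z_0)=0$,
\begin{equation}
\log(h/h_0)\ge\log(|fg|/h_0)=O(|z-z_0|^2)\qquad\mbox{as }z\to z_0. \label{flat}
\end{equation}
We use the contour of (\ref{expupper}), with $M:=3h_0$ and $\eta:=\|e^{tA}\|/M$. We claim that
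\begin{equation}
\|G_\pm\|\le(2M/|x|)\,\eta^{|x|/10}\qquad\mbox{for }0<\pm x\le1 . \label{bothsides}
\end{equation}
For $G_+$ this is Corollary \ref{cor:small}. For $G_-$, fix $x_0\in(0,1]$ and consider the line $x=-x_0/2$. There $\|G_-\|\le2M/x_0$ by (\ref{transform}) if $|z|\le2$, and $\|G_-\|\le|e^{tz}|+\|e^{tA}\|\le2M$ otherwise. On the line $x=-5$ we have $\re z\le-3$, so $\sigma_1\le1/2$ and $|e^{tz}|\le e^{-t}\le\|e^{tA}\|$. Hence $\|G_-\|\le\eta M$ on that line. The three lines theorem now gives (\ref{bothsides}).

By Corollary \ref{cor:small}, $N\le\tau:=P^cM\eta^{\delta/c}$ on $\D(z_0,\delta/4)$. If $3\tau\ge h_0$, the theorem follows. Otherwise let $V$ be the component of $\{z\in\D(z_0,\delta/4):h(z)>3\tau\}$ that contains $z_0$. At each point of $V$, one of $\|G_\pm\|$ is at most $\tau$ and the other exceeds $2\tau$. By connectedness, the larger one is the same throughout $V$. Suppose that it is $\|G_+\|$. The other case is identical, with $x$ replaced by $-x$.

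Define $s:=\log(h/h_0)$ on $V$, and $s:=\log(3\tau/h_0)$ on the rest of $\D(z_0,\delta/4)$. This function is continuous and subharmonic, and $s\le0$ on the line $x=0$. Since $h\le\frac32\|G_+\|$ on $V$, inequality (\ref{bothsides}) and the definition of $\tau$ give
\begin{equation}
s\le\log(P^c/x)+(x/c)\log\eta\qquad\mbox{for }x>0 . \label{sbound}
\end{equation}
Consider the right half of the disk of radius $\rho:=\delta/8$ about $z_0$. There $s$ is bounded above by the harmonic function that equals $s$ on the semicircle and $0$ on the diameter. By odd reflection, the $x$-derivative of this function at $z_0$ is
\[
\frac2{\pi\rho}\int_{-\pi/2}^{\pi/2}s(z_0+\rho e^{i\varphi})\cos\varphi\,d\varphi ,
\]
and by (\ref{flat}) it is nonnegative. Inserting (\ref{sbound}) and using $1/\delta\le P$, we obtain $\delta\log(1/\eta)\le c\log P$.
\end{proof}

As an example, take the banded Toeplitz matrices of order $n$ with a fixed symbol, scaled to have norm at most $1$. Suppose that the points $z_0$ converge to a point that stays away from the eigenvalues and about which the symbol has winding number $\pm1$. Then $\delta$ can be fixed and $P=O(n)$. Theorem \ref{thm:exp} gives $\|e^{tA}\|$ to within a power of $n$, although $\epsilon$ is exponentially small.

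\section{Differentiation of Singular Vectors Along a Best Contour}\label{sec:diff}
For a scalar integrand, a contour that makes the integral of the absolute value stationary has constant phase between zeros of the integrand \cite{LawYam}. Bornemann and Wechslberger \cite{BornWech} computed such contours for high-order derivatives and observed little cancellation in many cases. The matrix analogue is that the leading singular vectors of the integrand turn slowly, with no relative rotation of phase. This gives an estimate with explicit constants.

\begin{theorem}\label{thm:arc}
Let $\gamma$ be a smooth arc of a contour $\Gamma$, with length $\ell$ and midpoint $z_0$. Suppose that $f\ne0$, $\sigma_2\le S$ and $\sigma_2/\sigma_1\le\epsilon\le1/2$ on $\gamma$. Suppose also that $M:=M(\Gamma)$ is stationary under smooth deformations supported in the interior of $\gamma$, and that $\gamma$ contributes at least $(1-\kappa)M$ to it. Then for some real $\varphi$,
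\[
\bigl\|f(A)-e^{i\varphi}M\,u_1(z_0)v_1(z_0)^H\bigr\|\le(\epsilon+2\kappa+2S\ell)\,M .
\]
\end{theorem}
\begin{proof}
Parametrize $\Gamma$ by arc length $s$ and put $\Phi:=-if(z)R(z)\dot z$. Then $f(A)=\frac1{2\pi}\int\Phi\,ds$ and $\|\Phi\|=h$. On $\gamma$ the largest singular value is simple, so there are smooth unit vectors $u(s)$, $v(s)$ with $\Phi v=hu$ and $v^H\dot v=0$.

Write $\ddot z=ik\dot z$, where $k$ is the curvature, and let $p:=u^H(fR)'v/(u^HfRv)$. A normal displacement $i\dot z\,\nu(s)$ changes $h\,ds$ by $-(\im(p\dot z)+k)\,\nu h\,ds$ to first order. Stationarity therefore says that $u^H\dot\Phi v=h(p\dot z+ik)$ is real. Differentiating $\Phi v=hu$ gives $u^H\dot\Phi v=\dot h+h\,u^H\dot u$. Since $u^H\dot u$ is purely imaginary, it is zero.

We have $(zI-A)u=\mu v$ and $(zI-A)^Hv=\bar\mu u$, where $|\mu|=1/\sigma_1$. Differentiate these equations and project onto $v^\perp$ and $u^\perp$, respectively. Because $\dot u\perp u$ and $\dot v\perp v$,
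\[
\|\dot u\|/\sigma_2\le1+\|\dot v\|/\sigma_1,\qquad \|\dot v\|/\sigma_2\le1+\|\dot u\|/\sigma_1 .
\]
Adding gives $\|\dot u\|+\|\dot v\|\le4S$. Let $Q$ be the value of $uv^H$ at $z_0$. Then $\|\Phi-hQ\|\le(\epsilon+2S\ell)h$ on $\gamma$, and $\|\Phi-hQ\|\le2h$ on the rest of $\Gamma$. Integrating over $\Gamma$ completes the proof.
\end{proof}

When $\epsilon$, $\kappa$ and $S\ell$ are small, the Cauchy bound is nearly an equality, and $f(A)$ is itself close to a rank one matrix with the same singular vectors as $R(z_0)$.

\section{Some Possible Applications and Remaining Open Problems}\label{sec:open}
Contour integrals are used to compute $f(A)$, and the ratio $M(\Gamma)/\|f(A)\|$ measures the cancellation in such a computation. Under the assumptions of Theorem \ref{thm:main}, a best contour loses only $O(\log P)$ digits in this way. Good contours can be sought with the shortest path method of \cite{BornWech}, and the additional information needed to check (\ref{hyp}) is one more singular value of the resolvent.

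In stability analysis, the leading singular vectors of the resolvent describe the forcing that is most amplified and the response to it. Theorem \ref{thm:exp} shows that, under its assumptions, their inner product also locates a time at which the free evolution attains the pseudospectral bound to within a power of $P$. These times need not fill an interval, since the rightmost point can jump as $\epsilon$ varies. For the remaining times one has to bend the contour and use Theorem \ref{thm:main} or Corollary \ref{cor:ridge}.

The exponent $C$ produced by the proof of Theorem \ref{thm:main} is very large and the fraction $\theta$ is very small, so the theorem is mainly a statement about families of matrices. We do not know their true dependence on $\delta$, or whether (\ref{hyp}) is needed on the parts of $\Gamma$ that contribute little to $M(\Gamma)$. Our results also concern a contour adapted to a given $f$. They do not determine the best $K$-spectral constant of a fixed region, which is the quantity estimated in \cite{GreenWell}.

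Finally, the last example of Section \ref{sec:examples} shows that the Cauchy bound can fail badly when the best contour runs among the eigenvalues. It would be interesting to know what replaces it there, particularly for the residual polynomials of Krylov methods.

\begin{thebibliography}{99}
\bibitem{BornWech} F. Bornemann and G. Wechslberger, \emph{Optimal contours for high-order derivatives}, arXiv:1107.0498.
\bibitem{BottGrud} A. B\"ottcher and S. M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}, SIAM, 2005.
\bibitem{CrouGreen} M. Crouzeix and A. Greenbaum, \emph{Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460.
\bibitem{Davies} E. B. Davies, \emph{Semigroup growth bounds}, J. Operator Theory 53 (2005), pp. 225--249.
\bibitem{Duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{FBRans} M. Fortier Bourque and T. Ransford, \emph{Super-identical pseudospectra}, J. London Math. Soc. 79 (2009), pp. 511--528.
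\bibitem{GKS} A. Greenbaum, F. Kyanfar, and A. Salemi, \emph{When is the resolvent like a rank one matrix?}, SIAM J. Matrix Anal. Appl. 47 (2026), pp. 1326--1348; arXiv:2501.07686.
\bibitem{GreenTref} A. Greenbaum and L. N. Trefethen, \emph{Do the pseudospectra of a matrix determine its behavior?}, Technical Report TR 93-1371, Cornell University, 1993.
\bibitem{GreenWell} A. Greenbaum and N. Wellen, \emph{Comparison of $K$-spectral set bounds on norms of functions of a matrix or operator}, Linear Algebra Appl. 694 (2024), pp. 52--77.
\bibitem{LawYam} S. Lawrence and Y. Yamauchi, \emph{Convex optimization and contour deformations}, arXiv:2311.13002.
\bibitem{RansBook} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Rans07} T. Ransford, \emph{On pseudospectra and power growth}, SIAM J. Matrix Anal. Appl. 29 (2007), pp. 699--711.
\bibitem{Richberg} R. Richberg, \emph{Stetige streng pseudokonvexe Funktionen}, Math. Ann. 175 (1968), pp. 257--286.
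\bibitem{SjZw} J. Sj\"ostrand and M. Zworski, \emph{Elementary linear algebra for advanced spectral problems}, Ann. Inst. Fourier 57 (2007), pp. 2095--2141.
\bibitem{TrefEmb} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\end{thebibliography}

\end{document}
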